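# Trading Latent Information for Parallel Rounds: Exact Sampling of Every Distribution on Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent variable model with independent conditionals generates all of its coordinates at once, while an autoregressive model generates them one at a time. We determine, up to logarithmic factors, how much latent information is needed to replace sequential sampling. Every distribution on $\{0,1\}^d$, whatever its support, is *exactly* the marginal of a model whose decoder makes $L$ rounds of independent draws and whose latent variable carries $O(d\log^4(2L)/L)$ nats about the output. The coordinates drawn in a round may depend on the latent variable and on earlier rounds. It follows that every entropy-regularized optimization problem on $d$ bits has an $L$-round policy that respects all hard constraints and is within the same amount of optimal. The order $d/L$ is necessary in the worst case for $L\le d/8$. For fixed $L$ and large $d$, it is also necessary for random quadratic rewards at every fixed temperature. The upper bounds concern what these models can represent, and we do not claim efficient algorithms.

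## 1 Introduction

A generative model has two basic ways to make its outputs depend on each other. It can produce them in sequence, so that later outputs see earlier ones, or it can let them share a latent variable. The first costs sampling time. The second makes the log probability hard to evaluate, because the latent variable must be integrated out.

Luo et al. (2020) addressed the second cost with SUMO, an estimator of the log marginal probability. One of their aims was to use latent variable models as policies for entropy-regularized combinatorial optimization, where both expressiveness and fast sampling matter. They compared independent, latent variable and autoregressive policies on random quadratic rewards. Their experiment raises a question that no estimator can settle: how much sequential computation can a latent variable of a given capacity replace?

Existing theory gives an answer only if errors are tolerated. Drawing a random $1/L$ fraction of the coordinates in each round, independently from their conditional marginals, gives forward KL divergence $O(d/L)$ (Li & Cai, 2025). For optimization this guarantee is weak. The sampler may break a hard constraint, and then its reverse KL divergence is infinite. Small dependence is also not always cheap to remove. A single parity constraint on $n$ bits removes one bit of entropy, yet the only product measures that respect it are point masses.

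In this work we show that exactness costs only logarithmic factors.

- With $L$ rounds, $\tilde O(d/L)$ nats of latent information represent any distribution on $d$ bits with no error (Theorem 1).
- A latent variable with $\exp\tilde O(d/L)\cdot d^2$ values suffices to lose at most $\log 16$ nats of log-likelihood at every point (Corollary 1).
- With no latent variable, $L$ rounds solve any entropy-regularized problem on $d$ bits up to $\tilde O(d/L)$ (Corollary 2).
- All three bounds have the right order, up to logarithms of $L$. For fixed $L$ and large $d$, this holds already for random quadratic rewards (Theorem 2).

The main idea is to let the latent variable choose *which* coordinates are drawn together, using a form of rejection sampling that makes the chosen coordinates exactly independent.

## 2 Preliminaries

Logarithms are natural, $H$ is entropy, $I$ is mutual information, and $h$ is the binary entropy function. Outside Section 7 and its proofs, $C$ denotes an absolute constant that may change from line to line.

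### 2.1 Parallel decoders

An **$L$-round policy** generates $x\in\{0,1\}^d$ as follows. In each round it selects a possibly empty set of unassigned coordinates, and a probability in $[0,1]$ for each. These choices are arbitrary deterministic functions of the outcomes of earlier rounds. The policy draws the selected coordinates independently and never revises them. After $L$ rounds all coordinates are assigned.

The output determines the whole run, so $p(x)$ is an explicit product of $d$ factors. Independent policies have $L=1$, and autoregressive policies have $L=d$.

An **$L$-round latent variable model** (LVM) is a mixture
$$p(x)=\mathbb E_z\,[\,p(x\mid z)\,]$$
in which each $p(\cdot\mid z)$ is an $L$-round policy. Its **rate** is $I(x;z)$, following Alemi et al. (2018). If $z$ takes $N$ values, the rate is at most $\log N$. The latent variable policies of Luo et al. (2020) have $L=1$.

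### 2.2 Entropy-regularized objectives

Let $f:\{0,1\}^d\to\mathbb R\cup\{-\infty\}$ be a reward that is finite somewhere. The value $-\infty$ encodes a hard constraint, and we absorb the entropy weight into $f$. Put $Z=\sum_x e^{f(x)}$ and $\mu=e^f/Z$. The **regret** of a distribution $p$ is
$$\log Z-\big(\mathbb E_p f+H(p)\big)=D_{\rm KL}(p\,\|\,\mu).$$
For an LVM, regret and rate are related by
$$D_{\rm KL}(p\,\|\,\mu)+I(x;z)=\mathbb E_z\,D_{\rm KL}\big(p(\cdot\mid z)\,\|\,\mu\big).\tag{1}$$

### 2.3 Transcripts

We build models by starting from $x\sim\mu$ and disclosing information about it. A **transcript** is a finite sequence of finite-valued random variables, called moves, jointly distributed with $x$. A move *reveals* a coordinate if it records its index and value. Each position in the sequence holds one of two kinds of move.

- A **parallel move** is a vector $x_S$, where $S$ is a set of unrevealed coordinates determined by earlier moves. Given the earlier moves, the entries of $x_S$ must be independent.
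- A **latent move** is unrestricted.

The **loss** of consecutive moves $W$ after a history $\mathcal H$ is $I(x;W\mid\mathcal H)$ minus the entropies of the parallel moves in $W$, each conditioned on its past. Losses add along a transcript.

**Lemma 1.** *Suppose a transcript for $x\sim\mu$ reveals every coordinate and has at most $L-1$ parallel moves. Then $\mu$ is the marginal of an $L$-round LVM with finite-valued $z$ whose rate equals the total loss.*

The proof is in Appendix A.1.

## 3 Screening: exact parallel sampling for LVMs

### 3.1 Rejection sampling to remove dependence

Let $T=\{1,\dots,n\}$ be a set of candidate coordinates, and suppose $x_T$ is close to a product law $P=\prod_jP_j$. We want a random subset $S$ such that, given $S$, the vector $x_S$ has law exactly $P_S$.

Algorithm 1 visits the candidates in order. It corrects the bias of each one by rejection, conditionally on all *later values* and all *earlier decisions*. The conditional probabilities in line 2 refer to the joint law produced by the preceding iterations.

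> **Algorithm 1.** Screening a set of candidates.
>
> **Input:** a random vector $x$, laws $P_1,\dots,P_n$, a rate $\lambda$, and independent uniforms $U_j\in[0,1]$.
>
> 1. For $j=1,\dots,n$, perform lines 2–5.
> 2. Let $\pi_j(b)=\mathbb P(x_j=b\mid x_{j+1},\dots,x_n,\,s_1,\dots,s_{j-1})$ and $\rho_j(b)=\pi_j(b)/P_j(b)$.
> 3. Call $j$ *regular* if $\tfrac12\le\rho_j(b)\le2$ for both $b$.
> 4. Set $a_j=4\lambda/\rho_j(x_j)$ if $j$ is regular, and $a_j=4\lambda$ otherwise.
> 5. Set $s_j=1$ if $j$ is regular and $U_j\le a_j$, and $s_j=0$ otherwise.
>
> **Output:** $S=\{j:s_j=1\}$, $\;V=\{j:U_j\le a_j\}$, $\;V'=\{j:U_j\le\lambda\}$.

Each decision leaks information about $x$, which biases later candidates and causes further leakage. When $\lambda$ is small compared with the probability of the rarer bit value, this feedback at most doubles the initial discrepancy.

The set $S$ can still leak too much, because it shows which candidates were regular. The larger set $V$ leaks much less. We therefore reveal all of $x_V$, and redraw $S$ so that it carries no information beyond $(V,V',x_V)$.

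**Lemma 2.** *Suppose each $P_j$ gives both values probability at least $\theta\in(0,\frac12]$, and let $\lambda=\theta/70$. For any law of $x$, there is a sequence of three moves, one of them parallel, with the following properties.*

1. *It reveals only coordinates in $T$. It records a set $V'$ and reveals all of $x_{V'}$. The set $V'$ is independent of $x$ and contains each element of $T$ independently with probability $\lambda$.*
2. *Its loss is at most $400\,\lambda\log(1/\theta)\;D_{\rm KL}\big(\mathrm{Law}(x_T)\,\|\,P\big)$.*

The lemma converts approximate independence, measured in forward KL, into exact independence. Its proof is in Appendix A.2.

### 3.2 Controlling the total loss by choice of candidates

To reveal a fraction $\delta$ of the coordinates whose rarer value has probability about $\theta$, we take a random fraction of order $\delta/\theta$ of them as candidates. The dependence among these candidates is bounded by what the transcript will learn during its next $O(1/\theta)$ such steps. Each decrease in a coordinate's conditional entropy is thus charged $O(1/\theta)$ times. Such a coordinate has only $O(\theta\log(1/\theta))$ entropy left, so the powers of $\theta$ cancel.

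Treating each dyadic range of $\theta$ separately gives our main result, proved in Appendix A.3.

**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds for all $d,L\ge1$. Every distribution on $\{0,1\}^d$ is exactly the marginal of an $L$-round LVM with finite-valued $z$ and*
$$I(x;z)\;\le\;\Delta(d,L):=C_0\,\frac{d\,\log^4(2L)}{L}.$$

### 3.3 Necessity of the trade-off

A cardinality constraint shows that only the logarithms can be improved.

**Proposition 1.** *Let $k=\lfloor d/(8L)\rfloor\ge1$, and let $\mu$ be uniform on the vectors with at most $k$ ones. Every $L$-round LVM satisfies $D_{\rm KL}(p\,\|\,\mu)+I(x;z)\ge k$.*

The proof is in Appendix A.4.

## 4 Related Work

For $L=1$, the least rate of an exact representation is the multivariate form of the common information of Wyner (1975). Identity (1) underlies the analysis of mean-field mixtures by Jaakkola & Jordan (1998). Austin (2020) and Eldan (2020) decompose measures into components that are approximately independent, in a transportation or covariance sense. Our components are exactly independent within each round.

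The closest results concern masked diffusion models. Li & Cai (2025) prove the $O(d/L)$ forward KL bound. Chen et al. (2025) and Lavenant & Zanella (2025) study optimal schedules, and Wainwright (2026) treats product-reference diffusions. Wu (2026) separates round complexities measured before and after averaging over a sampler's randomness. Forward KL bounds do not imply exactness or finite regret. We know of no earlier bound on exact rate or on regret, valid for all distributions, whose ratio to $d$ tends to zero with $L$ uniformly in $d$.

Anari et al. (2024) sample arbitrary distributions in $\tilde O(d^{2/3})$ rounds of queries to a conditional marginal oracle, and prove an oracle lower bound. Anari et al. (2026) give parallel samplers for high-temperature spin glasses. Such algorithms may keep working memory and discard proposals. Our policies commit to every draw, and our lower bounds hold with complete knowledge of the target and unlimited computation.

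Several ideas in our proof have earlier sources. Charging dependence to the entropy removed by random conditioning is the pinning argument of Montanari (2008) and Raghavendra & Tan (2012). The induction in Algorithm 1 is a probabilistic form of the proof of the Sauer–Shelah lemma by Pajor (1985). Maintaining an exact conditional law on a random growing set is also the principle of the randomness recycler (Fill & Huber, 2000). Lemma 1 uses the standard functional representation of a conditional law, and Corollary 1 uses a version of Wyner's covering argument.

## 5 Small latent spaces for density modeling

Theorem 1 bounds the information in $z$, but $z$ may take very many values. Its length can be bounded as well, at a constant cost in log-likelihood.

**Corollary 1.** *For every distribution $\mu$ on $\{0,1\}^d$ and every $L$, there is a mixture $p$ of $N$ policies, each with $L$ rounds, such that*
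$$\log N\le4\Delta(d,L)+2\log d+C\qquad\text{and}\qquad p(x)\ge\mu(x)/16\quad\text{for all }x.$$

In particular $D_{\rm KL}(\mu\,\|\,p)\le\log16$, whatever the dimension. The proof is in Appendix A.5.

## 6 Parallel policies for entropy maximization

For optimization, the latent variable can be discarded.

**Corollary 2.** *For every reward $f$ as in Section 2.2 and every $L$, some $L$-round policy $p$ satisfies*
$$\mathbb E_pf+H(p)\;\ge\;\log\sum_xe^{f(x)}-\Delta(d,L).$$

*Proof.* Apply Theorem 1 to $\mu=e^f/Z$. By (1), the average regret of the components equals the rate, so some component has regret at most $\Delta(d,L)$. ∎

This policy has an explicit log probability, so its entropy and score can be estimated without marginalization.

Taking $f=0$ on a set and $-\infty$ elsewhere gives a combinatorial statement. Every nonempty $\mathcal A\subseteq\{0,1\}^d$ contains the support of an $L$-round policy with entropy at least $\log|\mathcal A|-\Delta(d,L)$. By comparison, the Sauer–Shelah lemma gives a two-round policy: draw a shattered set uniformly and complete it deterministically. That policy can lose a constant fraction of the entropy. With more rounds, the loss per coordinate tends to zero uniformly over all sets.

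## 7 Limits of latent variable policies for combinatorial optimization

Proposition 1 relies on a hard constraint. We now show that the same order is needed for a typical quadratic reward with full support. Use spins $\sigma\in\{\pm1\}^d$, and let
$$f(\sigma)=\frac{\beta}{\sqrt d}\sum_{i<j}w_{ij}\sigma_i\sigma_j+b\cdot\sigma .\tag{2}$$
The $w_{ij}$ are i.i.d. from a fixed symmetric law with variance one that satisfies a log-Sobolev inequality. Gaussian laws, uniform laws and finite sums of independent uniforms qualify after scaling. Thus (2) covers the uniformly weighted instances of Luo et al. (2020) when the entropy weight is proportional to $\sqrt d$, the scale at which reward and entropy are comparable.

**Theorem 2.** *Fix $\beta>0$, $B\ge0$ and the law of the weights. There is $c>0$ such that, for each fixed $L$, the following holds with probability tending to one as $d\to\infty$. For every $b$ with $\|b\|_2\le B\sqrt d$, with $\mu=e^f/Z$:*

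1. *Every $L$-round LVM satisfies $D_{\rm KL}(p\,\|\,\mu)+I(x;z)\ge cd/L$.*
2. *Every mixture of at most $e^{cd/L}$ policies with $L$ rounds has total variation distance $1-o(1)$ from $\mu$.*

The proof is in Appendices A.6 and A.7. Together with Theorem 1, it shows that the least possible sum of regret and rate on these instances is $d/L$, up to a factor $O(\log^4(2L))$. In particular, a latent variable policy with independent conditionals has regret linear in $d$ unless its rate is linear in $d$. This holds however accurately its log probability is estimated.

## 8 Conclusion

For distributions on $d$ bits, the worst-case product of latent information and parallel rounds is $d$, up to logarithms of the number of rounds, in the range $L\le d/8$. The same quantity governs entropy-regularized optimization with arbitrary hard constraints, and random quadratic rewards attain the worst-case order.

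Three questions remain. We do not know whether the factor $\log^4(2L)$ can be removed, or what the right dependence on alphabet size is beyond two symbols. Our construction also uses exact conditional probabilities and may take exponential time. It would be useful to identify targets for which screening can be computed or learned efficiently.

## A Appendix

### A.1 From transcripts to models

Generate the transcript by drawing each move from its conditional law given the earlier moves. The transcript reveals all coordinates, so this produces $x\sim\mu$.

Let $z$ be a table with one independent entry for each possible history preceding a latent move. The entry is a draw of that move from its conditional law. Reading latent moves from this table preserves the law of the transcript.

Given $z$, the history is a deterministic function of the outcomes of the parallel moves so far. Use one round for each parallel move. In a final deterministic round, assign the coordinates revealed by latent moves. This is an $L$-round policy.

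Given $z$, the output $x$ and the outcomes of the parallel moves determine each other. Hence $H(x\mid z)$ is the sum of the conditional entropies of those moves. The mutual information between $x$ and the whole transcript is $H(x)$. The total loss is therefore $H(x)-H(x\mid z)=I(x;z)$, which proves Lemma 1. ∎

### A.2 Analysis of screening

We prove Lemma 2. Run Algorithm 1, and write $x_{>j}=(x_{j+1},\dots,x_n)$ and $\kappa=D_{\rm KL}(\mathrm{Law}(x_T)\|P)$. Since $2\lambda\le a_j\le8\lambda<1$, both $S$ and $V'$ are subsets of $V$. The set $V'$ depends only on the uniforms, so it has the required law and is independent of $x$.

**Exact independence.** We claim that, given $(s_{\le j},x_{>j})$, the vector $x_{S\cap[j]}$ has law $P_{S\cap[j]}$. This is vacuous for $j=0$.

Assume the claim for $j-1$. The bit $s_j$ is a function of $(s_{<j},x_j,x_{>j})$ and the fresh variable $U_j$. So $x_{S\cap[j-1]}$ keeps its product law given $(s_{\le j},x_j,x_{>j})$. Moreover,
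$$\mathbb P(x_j=b,\ s_j=1\mid x_{>j},s_{<j})=4\lambda P_j(b)\,\mathbf 1\{j\text{ regular}\},$$
and regularity is determined by $(x_{>j},s_{<j})$. Thus, on $s_j=1$, the bit $x_j$ has law $P_j$ given $(s_{\le j},x_{>j})$. This completes the induction, and at $j=n$ it gives
$$\mathrm{Law}(x_S\mid S)=P_S.\tag{3}$$

**One-coordinate estimates.** Put $\psi(\rho)=\rho\log\rho-\rho+1\ge0$ and
$$D_j=D_{\rm KL}(\pi_j\|P_j)=\sum_bP_j(b)\,\psi(\rho_j(b)),\qquad D=\sum_j\mathbb E D_j .$$
Since $\psi''(\rho)=1/\rho$, we have $\psi(\rho)\ge(\rho-1)^2/(2\max(1,\rho))$. Hence $(\rho-1)^2/\rho\le4\psi(\rho)$ on $[\frac12,2]$. For regular $j$,
$$\mathbb E\big[(a_j-4\lambda)^2\mid x_{>j},s_{<j}\big]=16\lambda^2\sum_bP_j(b)\frac{(\rho_j(b)-1)^2}{\rho_j(b)}\le64\lambda^2D_j.\tag{4}$$

Now let $j$ be irregular. Let $b_0$ be the rarer value under $P_j$, and put $q=P_j(b_0)\ge\theta$. Both $\psi(\frac12)$ and $\psi(2)$ exceed $\frac17$, so
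$$D_j\ge q/7\ge\theta/7.\tag{5}$$
The inequality $\rho\le\psi(\rho)+2$ gives $\pi_j(b_0)\le D_j+2q\le15D_j$. Also $-\log(1-q)\le2q\le14D_j$. Therefore
$$\sum_b\pi_j(b)\log\frac1{P_j(b)}\le\big(15\log(1/\theta)+14\big)D_j.\tag{6}$$

**Feedback.** Compare the law of $s$ given $x$ with that of independent Bernoulli$(4\lambda)$ bits. By the chain rule,
$$I(x;S)\le\sum_j\mathbb E\,D_{\rm KL}\big(\mathrm{Ber}(a_j\mathbf 1\{j\text{ regular}\})\,\big\|\,\mathrm{Ber}(4\lambda)\big).$$
For regular $j$, the $\chi^2$ bound on this divergence is at most $(a_j-4\lambda)^2/(2\lambda)$. By (4), its conditional mean is at most $32\lambda D_j\le D_j/2$. For irregular $j$, the divergence is $-\log(1-4\lambda)\le5\lambda=\theta/14$, which is at most $D_j/2$ by (5). So $I(x;S)\le D/2$.

On the other hand, conditioning reduces entropy, so
$$D=\mathbb E\log\frac1{P(x_T)}-\sum_jH(x_j\mid x_{>j},s_{<j})\le\mathbb E\log\frac1{P(x_T)}-H(x_T\mid S)\le\kappa+I(x;S).$$
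Combining the two bounds gives
$$D\le2\kappa.\tag{7}$$

**Information in the revealed set.** The vector $x$ and the earlier memberships in $(V,V')$ determine $s_{<j}$. Given them, $j$ lies in $V'$, in $V\setminus V'$, or outside $V$ with probabilities $(\lambda,\ a_j-\lambda,\ 1-a_j)$. The divergence of this law from $(\lambda,\ 3\lambda,\ 1-4\lambda)$ is at most
$$(a_j-4\lambda)^2\Big(\frac1{3\lambda}+\frac1{1-4\lambda}\Big)\le\frac{(a_j-4\lambda)^2}{2\lambda},$$
and it vanishes for irregular $j$. By (4), $I(x;V,V')\le32\lambda D$.

Let $W=(V,V',x_V)$. Bounding entropy by cross-entropy gives
$$I(x;W)=I(x;V,V')+H(x_V\mid V,V')\le32\lambda D+\mathbb E\sum_{j\in V}\log\frac1{P_j(x_j)} .$$
By (3), the terms with $j\in S$ contribute exactly $H(x_S\mid S)$. An irregular $j$ belongs to $V$ with probability $4\lambda$ whatever its value, so (6) bounds the other terms. Using (7) and $\log(1/\theta)\ge\log2$,
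$$I(x;W)-H(x_S\mid S)\le\lambda D\big(88+60\log(1/\theta)\big)\le400\,\lambda\kappa\log(1/\theta).\tag{8}$$

**The three moves.** Draw $\tilde S$ from the conditional law of $S$ given $W$, independently of $x$ given $W$. Then $(\tilde S,W)$ has the law of $(S,W)$. In particular $\tilde S\subseteq V$, so $x_{\tilde S}$ is a function of this pair and (3) holds for $\tilde S$.

Take as moves $\tilde S$ (latent), $x_{\tilde S}$ (parallel) and $W$ (latent). Their mutual information with $x$ is $I(x;W)$. Their loss is therefore the left side of (8). ∎

### A.3 Summing the losses

We prove Theorem 1 by building a transcript in phases.

**Lemma 3.** *Let $J\ge2$, and condition on any history with $n$ unrevealed coordinates. The transcript can be extended, with at most $280(J-1)2^J$ parallel moves and loss at most $CnJ^32^{-J}$, so that in expectation at most $n/4$ coordinates remain unrevealed.*

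*Proof.* Consider only those $n$ coordinates. Put $\delta=2^{-J}/140$ and $M=2/\delta$. We run cycles $k=0,\dots,M-1$. Let $\mathcal F_k$ be the history before cycle $k$, and let $\mathcal F_M$ be the final history.

At the start of cycle $k$, let $P_j$ be the law of $x_j$ given $\mathcal F_k$, and let $q_j$ be its smaller probability. The cycle has three steps.

1. A latent move reveals every unrevealed coordinate with $q_j\le2^{-J}$.
2. For $\ell=2,\dots,J$ in turn, let $\mathcal C_{k,\ell}=\{j:2^{-\ell}<q_j\le2^{1-\ell}\}$. Record a fresh random set $T\subseteq\mathcal C_{k,\ell}$ that contains each element independently with probability $\tau_\ell=2^{\ell-J-1}\le\frac12$. Apply Lemma 2 to the current conditional law of $x$, with the laws $P_j$ above, $\theta=2^{-\ell}$ and $\lambda_\ell=2^{-\ell}/70$. *Flag* the elements of the resulting set $V'$.
3. Flag each coordinate that lies in no class $\mathcal C_{k,\ell}$ independently with probability $\delta$, and record these flags. Such coordinates have already been revealed.

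We have $\tau_\ell\lambda_\ell=\delta$. By the first part of Lemma 2, the flags of cycle $k$ are i.i.d. Bernoulli$(\delta)$ and independent of $(x,\mathcal F_k)$. Flagged coordinates are revealed by the end of their cycle. Each coordinate therefore remains unrevealed with probability at most $(1-\delta)^M\le e^{-2}<\frac14$. The number of parallel moves is $(J-1)M$, as claimed.

Step 1 reveals each coordinate at most once, so its total loss is at most $n\,h(2^{-J})\le CnJ2^{-J}$. Recording $T$ and the flags of step 3 has no loss. It remains to bound the losses from Lemma 2.

Define $h_k(j)=h\big(\mathbb P(x_j=1\mid\mathcal F_k)\big)$ for $k\le M$, and $h_k(j)=0$ for $k>M$. This is a nonnegative supermartingale in $k$.

Fix $k$ and $\ell$, and condition on the value of $\mathcal F_k$. Let $\mathcal H$ be the history just before $T$ is drawn. The chain rule gives $H(x_T\mid\mathcal H)\ge\sum_{j\in T}H(x_j\mid\mathcal H,x_{T\setminus j})$ for each fixed $T$. Averaging over $T$,
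$$\mathbb E\,D_{\rm KL}\big(\mathrm{Law}(x_T\mid\mathcal H)\,\|\,P_T\big)\le\tau_\ell\sum_{j\in\mathcal C_{k,\ell}}\Big[h_k(j)-H\big(x_j\mid\mathcal H,\,T\setminus j,\,x_{T\setminus j}\big)\Big].\tag{9}$$

Put $K=140\cdot2^\ell=2\tau_\ell/\delta$. We claim that
$$H\big(x_j\mid\mathcal H,\,T\setminus j,\,x_{T\setminus j}\big)\ge\mathbb E\,[\,h_{k+K+1}(j)\mid\mathcal F_k\,].\tag{10}$$
This is trivial if $k+K+1>M$. Otherwise, let $\Gamma$ be the set of coordinates flagged in at least one of the cycles $k+1,\dots,k+K$. It is independent of $(x,\mathcal F_{k+1})$, and it contains each coordinate independently with probability
$$1-(1-\delta)^K\ge1-e^{-2\tau_\ell}\ge\tau_\ell.$$
Restrict $\Gamma$ to $\mathcal C_{k,\ell}\setminus j$ and thin it with fresh randomness to rate $\tau_\ell$. The result has the same joint law with $(x,\mathcal H)$ as $T\setminus j$. Since $\mathcal F_{k+K+1}$ determines $(\mathcal H,\Gamma,x_\Gamma)$, data processing gives (10).

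By Lemma 2, (9) and (10), the total loss at level $\ell$ is at most
$$400\,\delta\,\ell\sum_j\sum_{k<M}\mathbb E\Big[\mathbf 1\{j\in\mathcal C_{k,\ell}\}\big(h_k(j)-h_{k+K+1}(j)\big)\Big].$$
Fix $j$, and let $k_*$ be the first $k$ with $j\in\mathcal C_{k,\ell}$, or $\infty$ if there is none. Each difference has nonnegative mean given $\mathcal F_k$, so we may enlarge the indicator to $\mathbf 1\{k_*\le k\}$. The inner sum then telescopes, and is at most
$$\sum_{i=0}^K\mathbb E\big[\mathbf 1\{k_*<\infty\}\,h_{k_*+i}(j)\big]\le(K+1)\,h(2^{1-\ell})\le C\ell .$$
Summing over $j$ and $\ell\le J$ gives $C\delta nJ^3$. ∎

*Proof of Theorem 1.* If $L<4480$, take $z=x$. Its rate is at most $d\log2$, which is enough when $C_0$ is large.

Otherwise let $J\ge2$ be the largest integer with $560J2^J\le L$. Apply Lemma 3 with parameters $J,J-1,\dots,2$ in turn. Then reveal all remaining coordinates in one latent move. There are at most $560(J-1)2^J\le L-1$ parallel moves, and the total loss is at most
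$$\sum_{i=0}^{J-2}C\,4^{-i}d\,J^3\,2^{-(J-i)}+4^{-(J-1)}d\log2\;\le\;CdJ^32^{-J}.$$
By maximality, $2^{-J}\le CJ/L$, and also $J\le\log_2L$. Lemma 1 completes the proof. ∎

### A.4 The cardinality constraint

By (1), it suffices to prove Proposition 1 for a policy $p$ with $D_{\rm KL}(p\|\mu)<\infty$. Call a draw *free* if its probability lies strictly between $0$ and $1$. A round reached with positive probability has at most $k$ free draws, because they could all be ones.

A run thus has at most $kL$ free draws, with at most $k$ ones among them. The positions of these ones in the sequence of free draws determine the output. So $p$ has at most $\sum_{i\le k}\binom{kL}{i}\le(eL)^k$ support points, while $\mu$ has at least $(d/k)^k$. Therefore
$$D_{\rm KL}(p\,\|\,\mu)\ge k\log\frac d{ekL}\ge k\log\frac8e\ge k.\qquad∎$$

### A.5 Reducing the number of components

We prove Corollary 1. Write $\Delta=\Delta(d,L)$ and $\Lambda=e^{4(\Delta+1)}$. Take the model of Theorem 1, and put $r(x,z)=p(x\mid z)/\mu(x)$ on the support of $\mu$.

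Under the joint law, $\mathbb E\log r\le\Delta$ and $\mathbb E(\log r)_-\le1/e$. Markov's inequality gives $\mathbb P(r>\Lambda)\le\frac14$. Hence there is a set $G$ with $\mu(G)\ge\frac12$ such that, for $x\in G$ and $z$ drawn from the prior,
$$\mathbb E_z\big[r(x,z)\mathbf 1\{r(x,z)\le\Lambda\}\big]=\mathbb P(r\le\Lambda\mid x)\ge\tfrac12 .$$
Draw $N_0=\lceil16\Lambda d\rceil$ independent values of $z$. For each $x\in G$, the multiplicative Chernoff bound shows that the average of $r(x,z)$ is below $\frac14$ with probability at most $e^{-N_0/(16\Lambda)}\le e^{-d}$. Since $2^de^{-d}<1$, some mixture of $N_0$ policies is at least $\mu/4$ on all of $G$.

Repeat this with $\mu$ conditioned on the points not yet covered, for stages $i=0,\dots,d-1$ or until no mass remains. The mass uncovered before stage $i$ is at most $2^{-i}$. So the mixture from stage $i$ is at least $2^i\mu/4$ on the points it covers. Give it weight $2^{-i-2}$.

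Give the remaining weight, which is at least $\frac12$, to the uniform distribution. Any point still uncovered has $\mu(x)\le2^{-d}$. The resulting mixture is thus at least $\mu/16$ everywhere, and it has at most $dN_0+1$ components. ∎

### A.6 Dependence within a block of a random quadratic model

Let $A$ be the symmetric matrix with zero diagonal and $A_{ij}=w_{ij}/\sqrt d$. From now on, constants may depend on $\beta$, $B$ and the weight law. All $o(\cdot)$ terms are uniform over the sets, vectors and policies involved.

We use the following consequence of the log-Sobolev inequality (Boucheron et al., 2013): a $1$-Lipschitz function of the independent weights deviates from its mean by $t$ with probability at most $2e^{-ct^2}$. In particular, the weights are sub-Gaussian. We also use that a symmetric matrix with zero diagonal and i.i.d. centered entries of variance $s^2$ and finite fourth moment has norm $(2s+o(1))\sqrt d$ in probability (Bai & Yin, 1988). Thus, with probability tending to one,
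$$\|A\|\le3,\qquad\max_{i,j}|A_{ij}|\le d^{-1/4},\qquad\big\|A\circ A-\tfrac1d\mathbf 1\mathbf 1^\top\big\|\le d^{-1/4},\tag{11}$$
where $\circ$ is the entrywise product.

Fix the spins outside $S\cup R$, where $S$ and $R$ are disjoint. The conditional law of the spins in $S$ is $\nu\propto e^F$, where
$$F(\sigma)=\tfrac\beta2\sigma^\top A_{SS}\sigma+u_S\cdot\sigma+G(\sigma),$$
$$G(\sigma)=\log\sum_{y\in\{\pm1\}^R}\exp\Big(\tfrac\beta2y^\top A_{RR}\,y+u_R\cdot y+\beta y^\top A_{RS}\,\sigma\Big).$$
The field $u$ combines $b$ with the effect of the fixed spins. On the event (11), $\|u\|_2\le(B+3\beta)\sqrt d$. The function $G$ is convex on $\mathbb R^S$, and $\|\nabla G\|_2\le3\beta\sqrt d$ whenever $\|A_{RS}\|\le3$.

**Lemma 4.** *There is $c_1>0$ such that, with probability tending to one, the following holds for all such $S,R,u$ and all $m\in[-1,1]^S$. If $P$ is the product law with mean $m$ and $v=\frac1d\sum_{i\in S}(1-m_i^2)$, then*
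$$D_{\rm KL}(P\,\|\,\nu)\ge c_1v^2d-o(d).$$

*Proof.* Put $\alpha_i=1-m_i^2$ and $\xi=\sigma-m$. Split $S=S_1\sqcup S_2$ so that the numbers $v_t=\frac1d\sum_{i\in S_t}\alpha_i$ differ by at most $1/d$. For $j\in S_2$, put $Y_j=\sum_{i\in S_1}A_{ji}\xi_i$. Let $\eta=\min(\beta,1)/10$.

Define a law $Q$ by drawing $\sigma_{S_1}$ from $P$ and then drawing the $\sigma_j$, $j\in S_2$, independently with means
$$m_j+\eta\,\alpha_j\sin Y_j .$$
Each value of such a $\sigma_j$ has conditional probability at least $\alpha_j/8$. Since $D_{\rm KL}(Q\|\nu)\ge0$,
$$D_{\rm KL}(P\,\|\,\nu)\ge\mathbb E_QF-\mathbb E_PF+H(Q)-H(P).\tag{12}$$

**The quadratic and entropy terms.** Assume (11), and put $s_j=\mathbb EY_j^2=\sum_{i\in S_1}A_{ji}^2\alpha_i\le9$. The last bound in (11) gives $\sum_{j\in S_2}|s_j-v_1|=o(d)$. Also $\sum_i|A_{ji}|^3\le9d^{-1/4}$, so Lindeberg replacement gives, uniformly in $j$,
$$\mathbb E\sin Y_j=o(1),\qquad\mathbb E[Y_j\sin Y_j]=s_je^{-s_j/2}+o(1).$$
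In particular $\mathbb E_Q\xi_j=\alpha_j\cdot o(1)$. So the linear term $(u_S+\beta A_{SS}m)\cdot\xi$ has mean $o(d)$ under $Q$, and mean zero under $P$.

For the quadratic term, $\mathbb E_P\,\xi^\top A_{SS}\xi=0$, while
$$\begin{aligned}\tfrac12\mathbb E_Q\,\xi^\top A_{SS}\xi&\ge\eta\sum_{j\in S_2}\alpha_j\mathbb E[Y_j\sin Y_j]-\tfrac32\eta^2\sum_{j\in S_2}\alpha_js_j\\&\ge\big(0.6\,\eta-1.5\,\eta^2\big)v_1v_2d-o(d).\end{aligned}$$

For the entropy, ignore coordinates with $\alpha_j=0$, which are constant under both laws. Then
$$H(Q)-H(P)=-D_{\rm KL}(Q\|P)-\sum_{j\in S_2}\operatorname{artanh}(m_j)\,\mathbb E_Q\xi_j\ge-\eta^2v_1v_2d-o(d).$$
Here we used $\alpha_j|\operatorname{artanh}m_j|\le1$ and the coordinatewise $\chi^2$ bound $D_{\rm KL}(Q\|P)\le\eta^2\sum_j\alpha_js_j$.

By the choice of $\eta$, these terms contribute at least $\frac13\beta\eta\,v_1v_2d-o(d)$ to (12).

**The marginalized spins.** It remains to show that $\mathbb E_QG-\mathbb E_PG=o(d)$ uniformly. First fix $S_1,S_2,R,m,u$. Condition on all entries of $A$ with an index in $R$, and assume $\|A_{RS}\|\le3$. This fixes $G$. Regard $\Psi=\mathbb E_QG$ as a function of the block $A_{S_2S_1}$.

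For fixed $\sigma_{S_1}$, the $Y_j$ are independent symmetric functions of this block. Averaging $Q$ over the block therefore gives exactly $P$, and so $\mathbb E\Psi=\mathbb E_PG$.

Let $G_j$ be half the difference between the values of $G$ at $\sigma_j=1$ and $\sigma_j=-1$. Then
$$\frac{\partial\Psi}{\partial A_{ji}}=\eta\,\alpha_j\,\mathbb E_Q\big[\xi_i\cos(Y_j)\,G_j\big].$$
The variables $\xi_i$, $i\in S_1$, are orthogonal in $L^2(Q)$ and have norm at most one. Bessel's inequality gives
$$\|\nabla\Psi\|_2^2\le\eta^2\sum_{j\in S_2}\alpha_j^2\,\mathbb E_QG_j^2.$$
By convexity, $|G_j|$ is at most the larger of the values of $|\partial_jG|$ at $\sigma_j=\pm1$. Each of these two points has conditional probability at least $\alpha_j/8$, so $\alpha_j\mathbb E_QG_j^2\le8\,\mathbb E_Q(\partial_jG)^2$. Hence $\|\nabla\Psi\|_2^2\le Cd$.

As a function of the weights $w=\sqrt d\,A$, the quantity $\Psi$ is thus $C$-Lipschitz, and
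$$\mathbb P\big(|\mathbb E_QG-\mathbb E_PG|>d^{3/4}\big)\le2e^{-cd^{3/2}}.$$

Take a union bound over all $(S_1,S_2,R)$, and over $m$ and $u$ in grids of mesh $d^{-2}$. There are $e^{O(d\log d)}$ choices, so the failure probability tends to zero. On (11), rounding $u$ changes $G$ by at most $1/d$. Rounding $m$ changes $P$ and $Q$ by $O(d^{-1/2})$ in total variation, and the oscillation of $G$ on the cube is $O(d)$. So the estimate extends to all $m$ and $u$ with additional error $O(\sqrt d)$.

Finally $v_1v_2\ge v^2/4-d^{-2}$, so the lemma holds with $c_1=\beta\eta/12$. ∎

### A.7 Summing over rounds

We prove Theorem 2 on the event where (11) and Lemma 4 hold. Let $p$ be an $L$-round policy, and draw $\sigma\sim p$. In round $k$, let $S_k$ be the block, $P_k$ its product law, $v_k$ the quantity in Lemma 4, and $\nu_k$ the conditional law of the block under $\mu$. Then
$$\log\frac{p(\sigma)}{\mu(\sigma)}=\sum_{k=1}^L\log\frac{P_k(\sigma_{S_k})}{\nu_k(\sigma_{S_k})}.$$

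Given the past, the $k$th summand has mean $D_{\rm KL}(P_k\|\nu_k)$ and variance at most $Cd$. To see the variance bound, note first that $\log P_k$ is a sum of independent terms of bounded variance. Next, $F$ is convex in each coordinate separately, and each value of $\sigma_j$ has probability at least $\alpha_j/4$. The Efron–Stein inequality and the endpoint argument above give $\mathrm{Var}\,F\le4\,\mathbb E\|\nabla F\|_2^2\le Cd$.

Put $\bar v=\sum_kv_k$. By Lemma 4 and Cauchy–Schwarz,
$$\log\frac{p(\sigma)}{\mu(\sigma)}\ge\frac{c_1\bar v^2d}{L}-E_1,\qquad\mathbb E_p|E_1|=o(d).\tag{13}$$

We need a second bound for small $\bar v$. Start from any configuration $\sigma$ and flip each spin independently with probability $t$. The resulting law has entropy $d\,h(t)$ and mean reward at least $f(\sigma)-(6\beta+2B)td$. Its regret is nonnegative. Taking $t$ to be a small constant therefore gives $-\log\mu(\sigma)\ge c_2d$ for every $\sigma$, with $c_2>0$.

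A spin of variance $\alpha$ has entropy at most $C\sqrt\alpha$. So $-\log p(\sigma)$ is at most $Cd\sqrt{\bar v}$ plus a sum of martingale differences with total variance $O(d)$. Hence
$$\log\frac{p(\sigma)}{\mu(\sigma)}\ge\big(c_2-C\sqrt{\bar v}\big)d-E_2,\qquad\mathbb E_p|E_2|=o(d).\tag{14}$$

Use (14) when $\bar v$ is below a small constant, and (13) otherwise. This gives $c>0$, independent of $L$, such that
$$\mathbb E_p\Big(\frac{4cd}L-\log\frac{p(\sigma)}{\mu(\sigma)}\Big)_+=o(d)\tag{15}$$
uniformly over $L$-round policies. Every such policy thus has regret at least $cd/L$ for large $d$. Identity (1) gives the first claim of the theorem.

For the second claim, let $p=\sum_{i\le N}\omega_ip_i$ with $N\le e^{cd/L}$. Put
$$\mathcal E=\bigcup_{i\le N}\big\{\sigma:p_i(\sigma)\ge e^{2cd/L}\mu(\sigma)\big\}.$$
By (15) and Markov's inequality, $p_i(\mathcal E)=1-o(1)$ uniformly in $i$, so $p(\mathcal E)=1-o(1)$. On the other hand,
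$$\mu(\mathcal E)\le Ne^{-2cd/L}\le e^{-cd/L}.$$
The total variation distance between $p$ and $\mu$ is therefore $1-o(1)$. ∎
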